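# Strict local minimizers of deterministic optimal control problems: A short proof relating One-shot Optimization and Dynamic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** A discrete-time finite-horizon control problem can be minimized over all inputs at once (one-shot) or stage by stage through dynamic programming (DP). Kim, Ding, Bi, and Lavaei related the local solutions of the two approaches for deterministic systems with a compact action space. Every strict local minimizer of the one-shot problem is induced by a locally minimum policy of DP, and a converse holds for convex action spaces under smoothness and second-order conditions. We give a short, self-contained proof of this correspondence. For the harder direction, from one-shot to DP, we define the policy directly by minimizing the original cost over a compact set of input sequences. This requires one radius, continuous dynamics and costs, and no regularity of the cost-to-go functions. We also show that the one-shot-to-DP theorem of the same paper for stochastic parameterized problems fails with two-dimensional actions. We prove a replacement for Q-functions that decrease strictly along segments toward the optimal action.

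**Index Terms:** Optimal control, local minimizers, one-shot optimization, dynamic programming.

## I. Introduction

Dynamic programming (DP) rests on the observation that the tail of an optimal input sequence is itself optimal [3]. Consequently, solving the single-stage sub-problems globally gives the same cost as solving one optimization problem over the whole horizon. With nonlinear dynamics or nonconvex costs, both tasks are usually handed to local solvers. These may stop at a spurious solution, that is, a local minimizer that is not global.

Several lines of work bear on this situation. The behavior of minimizers under a change of parameters is the subject of [6], and the persistence of local minimizers is studied in [7]. The work [5] obtains a feedback law near an optimal continuous-time trajectory under assumptions that include coercivity. The work [4] relates the stationary points of policy gradient objectives to those of policy iteration objectives.

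The closest work is that of Kim, Ding, Bi, and Lavaei [1], which extends the conference paper [2]. Its main result is a two-way correspondence between the local solutions of one-shot optimization and those of DP for deterministic systems [1, Theorems 1 and 3]. The harder direction turns a single input sequence into a policy that is locally optimal at *every* state, however far from the given trajectory. Such a policy may have to be discontinuous.

The proof in [1] builds this policy by a backward induction that carries four properties. At each stage it chooses three radii and applies a selection lemma, for whose proof it refers to [2]. It then uses Berge's theorem and a separate boundary argument to keep the cost-to-go lower semicontinuous. We know of no simpler earlier proof. This leads to the question: *Can the policy be written down directly, without analyzing its cost-to-go functions?*

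**Contribution and Outline.** We answer this question positively.

1. In Section II, we prove both directions of the correspondence for *deterministic* systems, with no assumptions beyond those of [1]. The direction from DP to one-shot optimization is a condensed form of the argument in [1]. The new proof concerns the opposite direction. We keep from [1] the idea of minimizing locally near the given trajectory and freely elsewhere, and make two changes. First, the local region consists of the states at which one fixed box constraint is inactive. The principle of optimality makes this region invariant, so there are no radii to adjust. Second, the local and free regimes are joined by a closed constraint on input sequences. Hence only continuous functions on compact sets are ever minimized.

2. In Section III, we examine the one-shot-to-DP statement for *stochastic* systems under a *parameterized* policy [1, Theorem 9]. We give a counterexample with two-dimensional actions. We then recover its conclusion, for interior local minimizers whose states have densities, under a monotonicity assumption on the Q-functions. Section II does not depend on this section.

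Section IV concludes the paper. The remaining results of [1], namely its Theorems 2 and 4–8, are neither used nor reproved. Table I compares the two proofs of the harder direction.

**Table I.** Ingredients of the proofs from one-shot optimization to DP.

| | [1, Theorem 3] | Theorem 2 below |
|---|---|---|
| Policy | Built by induction with four properties | Defined directly at each stage |
| Radii | One, plus three per stage | One |
| Regularity of the cost-to-go | Local continuity and global lower semicontinuity | Not needed |
| Outside tools | Selection lemma of [2], Berge's theorem | Elementary compactness |

**Notation.** The Euclidean norm is $\|\cdot\|$, and $H\succ0$ means that $H$ is positive definite. A *tail* at time $k$ is a sequence $v=(v_k,\dots,v_{n-1})$ of inputs. The only tail at time $n$ is the empty one. We write $(u,w)$ for the input $u$ followed by the tail $w$.

## II. Deterministic Problem

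### A. Problem Formulation

The states $x_k\in\mathbb R^N$ evolve from a given $x_0$ according to $x_{k+1}=f_k(x_k,u_k)$ for $k=0,\dots,n-1$. The inputs lie in a nonempty compact set $A\subseteq\mathbb R^M$. The dynamics $f_k$, the stage costs $c_k$, and the terminal cost $c_n$ are continuous. (In [1] they are assumed to be $C^2$ throughout.) The cost of a tail started at the state $x$ is the continuous function given by

$$C_n(x)=c_n(x),\qquad C_k(x;u,w)=c_k(x,u)+C_{k+1}(f_k(x,u);w).\tag{1}$$

The one-shot problem is

$$\min_{u\in A^n}\ C_0(x_0;u).\tag{P}$$

**Definition 1 (strict local minimizer).** A point $u^*\in A^n$ is a strict local minimizer of (P) if $C_0(x_0;u^*)<C_0(x_0;u)$ for all $u\in A^n\setminus\{u^*\}$ near $u^*$. It is spurious if its cost exceeds the optimal value of (P).

**Definition 2 (locally minimum control policy [1]).** A policy is a sequence $\pi=(\pi_0,\dots,\pi_{n-1})$ of maps $\pi_k:\mathbb R^N\to A$. Its cost-to-go functions and Q-functions are determined by $J_n^\pi=c_n$ and

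$$Q_k^\pi(x,u)=c_k(x,u)+J^\pi_{k+1}(f_k(x,u)),\qquad J_k^\pi(x)=Q_k^\pi(x,\pi_k(x)).$$

The policy is locally minimum if, for every $k$ and every $x\in\mathbb R^N$, the input $\pi_k(x)$ is a local minimizer of $Q_k^\pi(x,\cdot)$ on $A$. It is spurious if, in addition, $J_0^\pi(x_0)$ exceeds the optimal value of (P).

We say that $\pi$ *induces* $u^*$ if $\pi_k(x_k^*)=u_k^*$ for all $k$, where $x_0^*=x_0,x_1^*,\dots,x_n^*$ are the states generated by $u^*$. In that case $J_0^\pi(x_0)=C_0(x_0;u^*)$. Thus, in both theorems below, $\pi$ is spurious exactly when $u^*$ is, and the proofs need not return to this point.

### B. Local minimizers: From DP to one-shot optimization

We begin with [1, Theorem 1]. The proof is that of [1], shortened by means of the performance difference identity [8]. It also shows that the minimizer is strict.

**Theorem 1.** *Let $A$ be convex, and let the dynamics and costs be $C^2$. Let a (spurious) locally minimum policy $\pi$ induce $u^*$, with states $x_k^*$. Suppose that, for each $k$, the map $\pi_k$ is $C^2$ near $x_k^*$ and $\nabla_u^2Q_k^\pi(x_k^*,u_k^*)\succ0$. Then $u^*$ is a (spurious) strict local minimizer of (P).*

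*Proof.* For $u\in A^n$ with states $x_k$, we have

$$C_0(x_0;u)-C_0(x_0;u^*)=\sum_{k=0}^{n-1}\big[Q_k^\pi(x_k,u_k)-Q_k^\pi(x_k,\pi_k(x_k))\big],\tag{2}$$

because the $k$th term equals $c_k(x_k,u_k)+J_{k+1}^\pi(x_{k+1})-J_k^\pi(x_k)$.

By the chain rule, $Q_k^\pi$ is $C^2$ near $(x_k^*,u_k^*)$. As $u\to u^*$, the state $x_k$ tends to $x_k^*$, and both $u_k$ and $\pi_k(x_k)$ tend to $u_k^*$. Hence, for $u$ near $u^*$, the function $Q_k^\pi(x_k,\cdot)$ is strictly convex on the segment from $\pi_k(x_k)$ to $u_k$. This segment lies in $A$, so $\pi_k(x_k)$ is a local minimizer on it. The $k$th term of (2) is therefore positive unless $u_k=\pi_k(x_k)$. If that equality holds for every $k$, then $u=u^*$. ∎

### C. Local minimizers: From one-shot optimization to DP

We now prove [1, Theorem 3], assuming only that $A$ is compact and that the dynamics and costs are continuous.

**Theorem 2.** *Every (spurious) strict local minimizer $u^*$ of (P) is induced by a (spurious) locally minimum control policy.*

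*Proof.* For a tail $v$, let $d(v)=\max_j\|v_j-u_j^*\|$, with $d=0$ for the empty tail. Consider the compact boxes

$$K_k=\{v\in A^{n-k}: d(v)\le\epsilon\},\qquad k=0,\dots,n,$$

and let $S_k(x)$ be the nonempty set of minimizers of $C_k(x;\cdot)$ over $K_k$. By strictness, we can fix $\epsilon>0$ such that $S_0(x_0)=\{u^*\}$.

*Step 1: The states at which the box is inactive.* Define

$$U_k=\{x\in\mathbb R^N: d(v)<\epsilon\ \text{ for all } v\in S_k(x)\}.$$

This set is open. Indeed, suppose that $y^i\to y$ and $v^i\in S_k(y^i)$ with $d(v^i)=\epsilon$. A limit point $v$ of $(v^i)$ then satisfies $v\in S_k(y)$ and $d(v)=\epsilon$ by continuity, so $y\notin U_k$.

By (1), replacing a continuation $w\in K_{k+1}$ by a best continuation in $K_{k+1}$ cannot raise the cost. This gives the principle of optimality

$$(a,w)\in S_k(x)\ \Longrightarrow\ \{a\}\times S_{k+1}(f_k(x,a))\subseteq S_k(x).\tag{3}$$

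Applied along $u^*$, it shows that $S_k(x_k^*)=\{(u_k^*,\dots,u_{n-1}^*)\}$ for every $k$, and hence $x_k^*\in U_k$. Applied at any state of $U_k$, it shows that

$$x\in U_k,\ \ (a,w)\in S_k(x)\ \Longrightarrow\ \|a-u_k^*\|<\epsilon\ \text{ and }\ f_k(x,a)\in U_{k+1}.\tag{4}$$

*Step 2: The policy.* Let $F_k(x)$ be the set of tails $v\in A^{n-k}$ whose states $x_k=x,x_{k+1},\dots$ satisfy

$$x_j\notin U_j\quad\text{or}\quad(v_j,\dots,v_{n-1})\in K_j,\qquad j=k,\dots,n-1.\tag{5}$$

In words, once the state is in some $U_j$, all remaining inputs must lie in the box. Each $U_j$ is open and each $x_j$ depends continuously on $v$, so $F_k(x)$ is compact. It contains $K_k$, and it equals $K_k$ when $x\in U_k$.

Let $W_k(x)$ be the minimum of $C_k(x;\cdot)$ over $F_k(x)$. For $k<n$, choose any minimizer and let $\pi_k(x)$ be its first input. When $x\in U_k$, this minimizer belongs to $S_k(x)$. In particular, $\pi_k(x_k^*)=u_k^*$.

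*Step 3: Local minimality.* Fix $k<n$ and $x\in\mathbb R^N$, and put $a=\pi_k(x)$. We claim that, for all $u\in A$ near $a$,

$$(u,w)\in F_k(x)\iff w\in F_{k+1}(f_k(x,u)).\tag{6}$$

The two sides differ only by condition (5) for $j=k$, which holds trivially if $x\notin U_k$. If $x\in U_k$, then (4) and the openness of $U_{k+1}$ give $\|u-u_k^*\|<\epsilon$ and $f_k(x,u)\in U_{k+1}$ for $u$ near $a$. The right side of (6) then forces $w\in K_{k+1}$, so $(u,w)\in K_k$ and the condition holds again.

By (1) and (6), the least cost of a member of $F_k(x)$ that begins with such a $u$ is $c_k(x,u)+W_{k+1}(f_k(x,u))$. Therefore

$$c_k(x,u)+W_{k+1}(f_k(x,u))\ \ge\ W_k(x),\qquad\text{with equality at }u=a.$$

Together with $W_n=c_n$, the equality is the recursion that defines $J^\pi$, so $W_k=J_k^\pi$ for all $k$. The inequality now reads $Q_k^\pi(x,u)\ge Q_k^\pi(x,\pi_k(x))$ for all $u\in A$ near $\pi_k(x)$. ∎

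**Remark 1.** The openness in Step 1 is the classical stability argument for minimizers [6], [7], and (3) is Bellman's principle [3]. The saving comes from applying them to whole tails. The proof in [1] arranges for *every* input in a ball to lead into the next neighborhood, which forces new radii at each stage. Here this is needed only near an *optimal* input, and (4) provides it with no further choices.

### D. Examples

The first example carries out the construction, and the second shows the role of strictness. In both, $n=2$, $A=[-1,1]$, $f_0(x,u)=f_1(x,u)=x+u$, and $c_2=0$.

*Example 1:* Take $x_0=1$, $c_0(x,u)=u^2$, and $c_1(x,u)=xu-u^2$. The one-shot cost is

$$u_0^2+(1+u_0)u_1-u_1^2.$$

For $u^*=(-\tfrac12,1)$ and $\epsilon=1$, the box is $K_0=[-1,\tfrac12]\times[0,1]$. By strict concavity, a minimizer over $K_0$ has $u_1=0$ or $u_1=1$, with cost $u_0^2$ or $u_0^2+u_0$, respectively. Hence $S_0(x_0)=\{u^*\}$. This minimizer costs $-\tfrac14$ and is spurious, since $(0,-1)$ costs $-2$.

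The construction gives $U_1=(-\infty,1)$, with $\pi_1=1$ on $U_1$ and $\pi_1=-1$ elsewhere. Thus

$$Q_0^\pi(1,u)=\begin{cases}u^2+u,&u<0,\\ u^2-u-2,&u\ge0.\end{cases}$$

This function is discontinuous and has a local minimum at $u_0^*=-\tfrac12$. The inputs in $[0,\tfrac12]$ belong to the box but lead out of $U_1$. As Remark 1 explains, this does no harm.

*Example 2:* Take $x_0=0$, $c_0=0$, and $c_1(x,u)=x^2(1+2u)$. The one-shot cost $u_0^2(1+2u_1)$ has a non-strict local minimizer at $(0,0)$. Every locally minimum policy has $\pi_1(x)=-1$ for $x\ne0$. Hence $Q_0^\pi(0,u)=-u^2$ and $\pi_0(0)=\pm1$. No such policy induces $(0,0)$, so strictness cannot be dropped from Theorem 2.

## III. Stochastic Problem under a Parameterized Policy

### A. Problem Formulation

Now let $x_{k+1}=f_k(x_k,u_k,\xi_k)$, where $x_0,\xi_0,\dots,\xi_{n-1}$ are independent random variables. The Q-functions become

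$$Q_k^\pi(x,u)=c_k(x,u)+\mathbb E\big[J_{k+1}^\pi(f_k(x,u,\xi_k))\big].$$

As in [1], the policy class consists of the maps $\pi_k(x)=\Phi(x)\theta_k\in A$ with $\theta_k\in\Theta\subseteq\mathbb R^m$. The columns of $\Phi$ are measurable basis functions. They are independent in the sense that $\{x:\Phi(x)\eta=0\}$ has Lebesgue measure zero for every $\eta\ne0$. We assume that the costs are integrable under these policies, so that expectations are finite and can be iterated.

The one-shot problem minimizes $\mathbb E[J_0^\pi(x_0)]$ over $\Theta^n$. A parameter vector $\theta^*$, with policy $\pi$, is a *local minimizer of DP* if each $\theta_k^*$ has a neighborhood in $\Theta$ over which it minimizes $Q_k^\pi(x,\Phi(x)\,\cdot\,)$ for every $x$. A point $u$ is *stationary* for a function $g$ on $A$ if $-\nabla g(u)$ lies in the normal cone of $A$ at $u$. A policy $\pi$ is stationary if $\pi_k(x)$ is stationary for $Q_k^\pi(x,\cdot)$ for all $k$ and $x$.

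### B. From one-shot optimization to DP

Theorem 9 of [1] assumes that there is exactly one stationary policy $\phi$, and that $\phi$ is locally minimum, takes values in the interior of $A$, and belongs to the policy class. It asserts that a one-shot local minimizer in the interior of $\Theta^n$ is a local minimizer of DP whenever its states $x_0^*,\dots,x_{n-1}^*$ are continuous random variables. The next example shows that this assertion is false as stated.

*Example 3:* Let $n=N=1$ and $M=m=2$. Let $\Phi(x)$ be the identity matrix, and take $A=\Theta=[-1,5]\times[-7,7]$. Let $x_0$ be uniform on $[-\pi,\pi]$, with $f_0(x,u,\xi)=x$ and $c_1=0$. Writing $u=(s,t)$, set

$$c_0(x,u)=s^2+\big(t-s(s-5)\sin x\big)^2.$$

This cost is strictly convex in $t$, and $|s(s-5)|<7$ on $A$. Stationarity in $t$ therefore forces $t=s(s-5)\sin x$. The derivative in $s$ is then $2s$, and stationarity in $s$ forces $s=0$. Thus $\phi_0\equiv(0,0)$ is the only stationary policy. It is globally optimal, takes interior values, and belongs to the class.

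The one-shot objective at $\theta=(s,t)$ is

$$s^2+t^2+\tfrac12s^2(s-5)^2,$$

whose derivative in $s$ is $s(s-3)(2s-9)$. Hence $(\tfrac92,0)$ is a strict local minimizer in the interior of $\Theta$. It is not a local minimizer of DP, because $c_0(0,u)=\|u\|^2$.

The proof in [1] takes each component of $\nabla_uQ_k^\phi(x,u)$ to have the sign of the corresponding component of $u-\phi_k(x)$. For $M\ge2$, this does not follow from uniqueness of the stationary point. Monotonicity along segments is enough, and it allows a proof without derivatives. The argument adapts the idea, used in [4], of descending along the segment toward a better policy.

**Theorem 3.** *Let $\phi$ be a policy in the class, with parameters $\theta'$. Suppose that, for all $k$, $x$, and $u\in A\setminus\{\phi_k(x)\}$, the segment from $u$ to $\phi_k(x)$ lies in $A$ and $Q_k^\phi(x,\cdot)$ decreases strictly along it. Let $\theta^*$ be a one-shot local minimizer in the interior of $\Theta^n$ whose states $x_0^*,\dots,x_{n-1}^*$ have densities. Then $\theta^*=\theta'$, and $\theta^*$ is a local minimizer of DP.*

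*Proof.* Suppose that $\theta^*\neq\theta'$, and let $k$ be the last index at which they differ. Replace $\theta_k^*$ by $(1-\lambda)\theta_k^*+\lambda\theta_k'$, which lies in $\Theta$ for small $\lambda>0$. The state $x_k^*$ and the earlier costs are unchanged, and the later stages follow $\phi$. Up to a constant, the objective is therefore

$$\mathbb E\Big[Q_k^\phi\big(x_k^*,\ (1-\lambda)\Phi(x_k^*)\theta_k^*+\lambda\phi_k(x_k^*)\big)\Big].$$

Since $x_k^*$ has a density and the basis functions are independent, $\Phi(x_k^*)\theta_k^*\ne\phi_k(x_k^*)$ almost surely. The objective thus decreases strictly in $\lambda$, which contradicts local minimality. Hence $\theta^*=\theta'$. Finally, $\phi_k(x)$ minimizes $Q_k^\phi(x,\cdot)$ over $A$ for all $k$ and $x$, so $\theta'$ is a local minimizer of DP. ∎

**Remark 2.** The monotonicity assumption holds when $A$ is a compact interval in $\mathbb R$ and each $Q_k^\phi(x,\cdot)$ is $C^1$ with $\phi_k(x)$ as its only stationary point. That point must then be the global minimizer, and the derivative cannot vanish on either side of it.

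## IV. Conclusion

For deterministic problems with continuous data and a compact action space, a strict local minimizer of the one-shot problem extends to a locally minimum policy of DP. The policy is optimal for the original cost under one added rule: after the state reaches a point where a fixed box constraint is inactive, the remaining inputs must stay in the box. The rule is closed, so the policy exists. It does not restrict small changes of an optimal first input, so the policy is locally minimum. Together with Theorem 1, this proves the deterministic correspondence of [1] at full strength.

For stochastic parameterized problems with vector actions, a unique stationary policy does not exclude spurious one-shot minimizers. Strict decrease along segments does exclude those that are interior and whose states have densities.

## References

[1] J. Kim, Y. Ding, Y. Bi, and J. Lavaei, "The landscape of deterministic and stochastic optimal control problems: One-shot optimization versus dynamic programming," arXiv:2409.00655, 2024.

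[2] Y. Ding, Y. Bi, and J. Lavaei, "Analysis of spurious local solutions of optimal control problems: One-shot optimization versus dynamic programming," in *Proc. American Control Conference*, 2021. Cited as described in [1].

[3] R. Bellman, *Dynamic Programming*. Princeton University Press, 1957.

[4] J. Bhandari and D. Russo, "Global optimality guarantees for policy gradient methods," *Operations Research*, 2024; arXiv:1906.01786.

[5] A. L. Dontchev, M. I. Krastanov, and V. M. Veliov, "On the existence of Lipschitz continuous optimal feedback control," *Vietnam Journal of Mathematics*, vol. 47, pp. 579–597, 2019.

[6] C. Berge, *Topological Spaces*. Oliver and Boyd, 1963.

[7] S. M. Robinson, "Persistence and continuity of local minimizers," IIASA Collaborative Paper CP-84-5, 1984.

[8] S. Kakade and J. Langford, "Approximately optimal approximate reinforcement learning," in *Proc. International Conference on Machine Learning*, 2002.
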